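# Optimizing Value of Information without Root-Cause Labels: Polynomial-Time Online Learning from Repeated Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

A troubleshooting agent asks a few noisy questions, chooses a fix, and often learns only whether the fix worked. Known guarantees for learning such an agent require the root-cause to be revealed, require root-causes to be well separated, or have exponential complexity.

We give a polynomial-time learner with none of these requirements, provided that tests can be repeated with independent noise. It applies to naive Bayes models with binary tests and unknown prior, probability table and utilities. Its loss is at most $(1+\gamma)\mathrm{OPT}_\tau+\varepsilon$, where $\mathrm{OPT}_\tau$ is the least loss attainable with budget $\tau$. Its own budget is larger by a factor polynomial in $1/\gamma$ and in the logarithms of the problem size and $1/\varepsilon$. With unit costs and table entries that are $0$, $1$ or bounded away from both, it competes with all non-repeating policies while asking each question only polylogarithmically many times, for fixed $\gamma$. Without repetition, superpolynomially many sessions are necessary. A logarithmic budget increase is also necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

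## 1 INTRODUCTION

Many decisions are made after a short sequence of costly observations, and the *value of information* (VoI) problem asks which observations to make. Interactive troubleshooting is a typical instance. A customer's device has one of $m$ root-causes. An agent chooses among $n$ yes/no questions, subject to a budget $\tau$, and then recommends a fix.

**Learning to optimize VoI.** Chen, Renders, Chehreghani and Krause [5]Lifted this problem to an online setting, where the probabilities linking root-causes to answers must be learned while serving customers. They combine posterior sampling with a planner that enumerates likely answer vectors. Both the enumeration and their regret bound can be exponentially large. Rahbar et al. [23] obtain polynomial Bayesian regret, given an exact oracle for an NP-hard planning problem.

**Limitations of existing methods.** Both learners are told the true root-cause after each session. A deployed agent may never receive it, and the root-causes may never have been catalogued. Without this feedback, the agent faces a latent bandit problem. The general bound of Kwon et al. [17] for that problem is exponential in $\min(m,\tau)$, even with unlimited computation. Their polynomial bound needs separated root-causes and sessions of length quadratic in $m$.

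**Our contribution.** We show that a second answer to the same question can take the place of the missing label. If an answer is reproducible on the same customer, a constant fraction of its entropy is information about the root-cause. This can be checked without labels, and it keeps decision trees built from such answers polynomially small.

Assume that repeated tests have independent noise, and let $L$ be the logarithm of the problem size divided by $\varepsilon$. We prove the following.

- **A near-optimal policy (Theorem 6).** In polynomial time, one can learn a policy with loss at most $(1+\gamma)\mathrm{OPT}_\tau+\varepsilon$, using budget $O(\tau L^7/\gamma^4)$ in training and deployment. No planning oracle or separation is needed. Regret against $(1+\gamma)\mathrm{OPT}_\tau$ over $T$ sessions is $\tilde O(\sqrt T)$, with a polynomial coefficient.
- **An explicit model (Theorem 4).** With training sessions of cost $O(\tau L^3/\varepsilon^2)$, one can learn a naive Bayes model that is $\varepsilon$-accurate for every policy of budget $\tau$. It can be passed to any planner, including one that never repeats a test.
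- **Few repetitions.** Suppose costs are unit, table entries lie in $\{0,1\}\cup[b,1-b]$, and the benchmark policies do not repeat tests. Then both results hold with the budget factor, and the number of repetitions per test, bounded by $\mathrm{poly}(L/(\gamma b))$ and $\mathrm{poly}(L/(\varepsilon b))$ respectively. Root-causes may differ arbitrarily little on each test, so these repetitions need not resolve any single test.

The model of [5] allows one answer per test. Our learner does not work under that restriction, and Theorem 8 shows that no label-free learner with polynomially many sessions does.

## 2 VALUE OF INFORMATION WITHOUT LABELS

**Sessions.** Each session draws a hidden state $Y\in[m]$ from a prior $p$. Performing test $i\in[n]$ costs $c_i\in[1,\tau]$ and returns a Bernoulli answer with mean $\theta_{iY}$. The agent then chooses $d\in\mathcal D$ and sees a success bit with mean $u(d,Y)$. Given $Y$ and the agent's choices, all answers, including repeated ones, and the success bit are independent.

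The learner knows $n$, $\mathcal D$, $\tau$, the costs and an upper bound $m\ge2$. It does not know $p$, $\theta$ or $u$, and it never sees $Y$.

Put $\ell=1-u$. Let $\ell_\pi(y)$ be the expected loss of policy $\pi$ in state $y$, and let $\mathrm{Loss}(\pi)=\sum_y p_y\ell_\pi(y)$. Minimizing this loss is the same as maximizing VoI. We write
$$\mathrm{OPT}_\tau=\min_{\pi\in\Pi_\tau}\mathrm{Loss}(\pi),\qquad L=\ln(mn\tau|\mathcal D|/\varepsilon).$$

**Two regimes.** The benchmark class $\Pi_\tau$ depends on the regime.

- **(F) Free repetition.** The model is arbitrary. The class $\Pi_\tau$ contains all adaptive policies of worst-case cost at most $\tau$.
- **(B) Bounded repetition.** Costs are $1$, and all $\theta_{iy}$ lie in $\Theta_b=\{0,1\}\cup[b,1-b]$ for a known $b\in(0,1/2]$. The class $\Pi_\tau$ contains all adaptive policies that perform at most $\tau$ tests, none of them twice.

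"Polynomial" refers to $m,n,\tau,|\mathcal D|,1/\varepsilon$ and, in (B), $1/b$.

**Cells and centers.** A *cell* is an event determined by a testing procedure. Its *mass* is its probability, and $w$ denotes the posterior of $Y$ given the cell. A *center* is a vector $q\in[0,1]^n$, viewed as a fictitious state. Define
$$\phi_{iy}=\arcsin\sqrt{\theta_{iy}},\qquad h_i(y)=\big(\phi_{iy}-\arcsin\sqrt{q_i}\big)^2 .$$
For $A\subseteq[n]$, let $\theta_{Ay}$ be the vector $(\theta_{iy})_{i\in A}$. Vector norms are Euclidean.

## 3 EFFICIENT MODEL LEARNING VIA RELIABLE SPLITS

### 3.1 RELIABLE SPLITS

Let a binary observation $O$ split a cell, and let $f$ be the conditional probability of its rarer value. The split is *reliable* if some function $O^*$ satisfies
$$\mathbb P[O\ne O^*(Y)\mid\text{cell}]\le f/8 .$$

**Lemma 1.** *In any tree of reliable splits, the leaf reached has entropy at most $2\ln m$.*

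In (F), we split by repeating one test and thresholding the count. In (B), individual tests may be too weak for this, so we estimate many table entries jointly.

**Lemma 2.** *Let $S\subseteq[n]$ and $\rho,\delta\in(0,1/2)$. There is $K_0=\mathrm{poly}(\ln(mn/\delta),1/\rho)$ with the following property. From unlabeled sessions that perform each test of $S$ at most $2K_0$ times, one can learn a* denoiser*. It maps $K_0$ answers to each test of $S$ to a vector $Z\in[0,1]^S$ with*
$$\mathbb P[\|Z-\theta_{SY}\|>\rho]\le\delta .$$
*The probability is over the training data and a new customer. Training and evaluation take time $\mathrm{poly}(m,n,1/\rho,1/\delta)$.*

### 3.2 GROWING CALM CELLS

Fix inverse-polynomial parameters $s,\eta\in(0,1/2]$. A cell with a known center $q$ is *calm* if:

- in (F), $\mathbb E_w h_i(Y)\le sc_i$ for every $i$;
- in (B), $q\in\Theta_b^n$ and $\mathbb E_w\|\theta_{AY}-q_A\|^2\le\eta^2+s|A|$ for every $A\subseteq[n]$.

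**Lemma 3.** *Given a cell of mass at least $\varepsilon/5$, the learner can grow, in polynomial time, a tree with at most $4m^3$ designated calm leaves. Each has relative mass at least $1/(4m^3)$, and together they have relative mass at least $1/4$.*

*In (F), every path costs $O(s^{-1}\ln m\,\ln(1/s))$. In (B), every path uses $O(s^{-1}\ln m)$ distinct tests, each $\mathrm{poly}(L,\ln(1/b),1/\eta)$ times.*

Customers who miss the calm leaves are merged and handled by a new tree.

> **Algorithm 1.** Start with all customers in the *pool*. While the estimated mass of the pool is at least $\varepsilon/4$:
> 1. Grow the tree of Lemma 3 on the pool.
> 2. Remove the calm leaves from the pool, and merge all other leaves into the next pool.

### 3.3 ACCURACY OF THE LEARNED MODEL

We turn each calm leaf into a synthetic root-cause. Its prior is the leaf's mass, its table column is the leaf's center, and its utilities are the leaf's success rates.

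**Theorem 4.** *Let $\varepsilon\le1/2$. In polynomial time, and with probability at least $1-\varepsilon$, the learner outputs a naive Bayes model with $O(m^3L)$ states and the following property. For every $\pi\in\Pi_\tau$, the joint law of its transcript, decision and success bit is within total variation $\varepsilon$ of the true law.*

*Each training session costs at most $K\tau$. In (F), $K=O(L^3/\varepsilon^2)$. In (B), $K=\mathrm{poly}(L/(\varepsilon b))$, and no test is performed more than $K$ times in a session.*

## 4 ONLINE LEARNING FOR OPTIMIZING VOI

Theorem 4 pays a budget factor polynomial in $1/\varepsilon$, which is too much when errors must be very rare. To avoid this, we use the success bits to find the rare customers on whom a decision fails.

A *screen* $\mathcal C$ for a calm cell is a list of checks, each of which may raise an alarm. Let $\nu_{\mathcal C}(y)$ be the probability that $Y=y$, the customer is in the cell, and no alarm is raised. Such customers are *retained*. Put
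$$R(\mathcal C,d)=\sum_y\nu_{\mathcal C}(y)\ell(d,y),\qquad R^\pi(\mathcal C)=\sum_y\nu_{\mathcal C}(y)\ell_\pi(y).$$
The first quantity can be estimated from success bits. Let $\varepsilon'=\varepsilon/(Cm^3L)$ for a large constant $C$.

**Lemma 5.** *Let $\varepsilon\le\gamma\le1/2$. Calmness parameters can be chosen so that, for every calm leaf, the learner finds in polynomial time a decision $d$ and a screen $\mathcal C$ that retains at least half of the leaf and satisfies*
$$R(\mathcal C,d)\le(1+\gamma)R^\pi(\mathcal C)+4\varepsilon'\qquad\text{for all }\pi\in\Pi_\tau .$$
*In (F), $1/s=O(\tau L^4/\gamma^4)$ and the screen costs $O(\tau L^5/\gamma^4)$. In (B), each of $1/\eta$, $1/(s\tau)$, the screen's cost divided by $\tau$, and its repetitions per test is at most $\mathrm{poly}(L/(\gamma b))$.*

> **Algorithm 2.** Run Algorithm 1, attaching the screen and decision of Lemma 5 to each calm leaf. Retained customers receive that decision. Customers who raise an alarm join the next pool. The last pool receives an arbitrary decision.

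### 4.1 LOSS AND REGRET BOUNDS

**Theorem 6.** *Let $\varepsilon\le\gamma\le1/2$. In polynomial time, and with probability at least $1-\varepsilon$, Algorithm 2 outputs a policy $\hat\pi$, executable in polynomial time, with*
$$\mathrm{Loss}(\hat\pi)\le(1+\gamma)\,\mathrm{OPT}_\tau+\varepsilon .$$
*Every training session and every run of $\hat\pi$ costs at most $K\tau$.*

- *In (F), $K=O(L^7/\gamma^4)$, and training uses $\mathrm{poly}(m,n,\tau,|\mathcal D|,L/\gamma)/\varepsilon$ sessions.*
- *In (B), $K=\mathrm{poly}(L/(\gamma b))$, and no test is performed more than $K$ times in a session.*

Training first and then deploying $\hat\pi$, with $\varepsilon=\min(\gamma,T^{-1/2})$, gives a regret bound.

**Corollary 7.** *In (F), with the session budget of Theorem 6, the expected number of failures in $T$ sessions is at most*
$$(1+\gamma)\,T\cdot\mathrm{OPT}_\tau+\mathrm{poly}(m,n,\tau,|\mathcal D|,1/\gamma,\ln T)\sqrt T .$$

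### 4.2 LOWER BOUNDS

Two standard constructions show that neither repetition nor the budget increase can be dropped.

**Theorem 8.**

*(i) Let $j=\lfloor\log_2m\rfloor\le\tau\le B\le n$. Suppose a learner performs at most $B$ tests per session and never repeats one. To attain loss below $1/2$ with probability $2/3$, it needs at least $\frac13(n/B)^j$ sessions. This holds even with unit costs, table entries in $\{0,\frac12,1\}$ and $\mathrm{OPT}_\tau=0$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method attains the guarantee of Theorem 6 for $\varepsilon=1/(4m)$ with $K=o(\ln m)$. This holds even for a known noise-free model.*

## 5 RELATED WORK

**VoI with a known model.** The edge-cutting algorithm [10] and its extension to overlapping decisions [13] work with an explicit list of hypotheses. The noisy-test guarantees of [4, 9, 14] depend on noise levels or separation parameters, and they need the model as input.

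**Learning with hidden contexts.** The closest work is [17], which also allows repeated observations. In (F), Theorem 4 learns its Bernoulli latent bandits in polynomial time, at the price of longer training episodes. Reward-mixing MDPs [18] cover non-repeatable observations, with sample exponent $\min(2m-1,\tau)$; that paper leaves computation open. Hidden parities, as in Theorem 8(i), are a familiar obstacle for mixtures of product distributions [3, 7].

**Techniques.** Several ideas come from elsewhere.

- Agreement between conditionally independent views is the principle of co-training [2].
- Growing and merging nodes follows tree and branching-program boosting [15, 21].
- Covering along a typical path goes back to exact learning [11, 22].
- Lemma 2 adapts the iterated tensor projections and pair test of Liu and Li [20]. Clipping at each scale lets us use them without separation.
- Radii are chosen by region growing [19].
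- Inequality (3) below is a form of Hellinger subadditivity [8, 12]. Lemma 9 uses a self-normalized bound in the style of [1].

## 6 CONCLUSION

When tests can be repeated, near-optimal troubleshooting can be learned in polynomial time from success bits alone, with a polylogarithmic budget increase for fixed $\gamma$. The results are theoretical, and the exponents are large and unoptimized. We do not know whether the budget factor can be brought down to $O(L)$, or whether few repetitions suffice for arbitrary tables.

## References

[1] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.

[2] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

[3] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[4] Y. Chen, S. H. Hassani, A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*, 2017.

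[5] Y. Chen, J.-M. Renders, M. H. Chehreghani, A. Krause. Efficient online learning for optimizing value of information. arXiv:1703.05452, 2017.

[6] I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[7] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.

[8] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[9] K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

[10] D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. *NIPS*, 2010.

[11] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[12] T. S. Jayram. Hellinger strikes back. *RANDOM*, 2009.

[13] S. Javdani et al. Near-optimal Bayesian active learning for decision making. *AISTATS*, 2014.

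[14] S. Jia, F. Navidi, V. Nagarajan, R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

[15] M. Kearns, Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *STOC*, 1996.

[16] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[17] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.

[18] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594, 2022.

[19] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 1999.

[20] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[21] Y. Mansour, D. McAllester. Boosting using branching programs. *JCSS*, 2002.

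[22] M. Moshkov. Conditional tests (in Russian). *Problemy Kibernetiki*, 1983.

[23] A. Rahbar, N. Åkerblom, M. H. Chehreghani. Cost-efficient online decision making: a combinatorial multi-armed bandit approach. *TMLR*, 2025.

## A PRELIMINARIES

**Estimates.** The learner estimates polynomially many probabilities, each from fresh sessions. By Bernstein's inequality, $O(\xi^{-2}\varepsilon^{-1}\ln(1/\beta))$ sessions estimate a probability $P$ within $\xi(P+\varepsilon)$, except with probability $\beta$. We take $\xi$ and $\beta$ to be small inverse polynomials and assume that all estimates succeed.

Cells that we condition on have mass $\Omega(\varepsilon/m^3)$. Conditional probabilities are therefore accurate to $O(\xi m^3)$. Second moments of $\theta_{iY}$ are estimated from two fresh answers to test $i$.

**Denoisers.** In (B), a session collects $K_0$ answers to a test when it is first needed, and all later denoisers reuse them. There are polynomially many denoisers, and their number does not depend on $\delta$. Choose $\delta$ to be a small inverse polynomial. By Markov's inequality and a union bound, we may assume that a new customer makes any denoiser err with only inverse-polynomial probability, as small as we wish.

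In the analysis, replace every erroneous output by $\theta_{SY}$. The resulting change in probabilities is absorbed in the estimation error, and it changes the final loss by at most $\varepsilon/3$. We thus treat denoisers as always correct.

**Angles.** If the angles of Bernoulli laws $P,Q$ differ by $\Delta$, then
$$\sum_x\sqrt{P(x)Q(x)}=\cos\Delta,\qquad \mathrm{Hel}(P,Q):=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\in[\Delta^2/2,\Delta^2].$$
Also $\mathrm{KL}(P\|Q)\ge-2\ln\cos\Delta\ge\Delta^2$. By Chernoff's bound, the angle $\hat\phi$ of an empirical mean of $k$ answers satisfies
$$\mathbb P[\pm(\hat\phi-\phi_{iy})\ge t\mid Y=y]\le e^{-kt^2}.\tag{1}$$
If $\theta_{iy},q_i\in\Theta_b$, then
$$h_i(y)\le3(\theta_{iy}-q_i)^2/b.\tag{2}$$
On $[b,1-b]$ this follows by differentiation. At the endpoints, use $\arcsin x\le\pi x/2$ and symmetry.

## B PROOFS FOR SECTION 3

### B.1 PROOF OF LEMMA 1

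Let $\mathbb H_2$ be the binary entropy. For $f\le1/2$,
$$\mathbb H_2(f/8)\le\tfrac f8\ln\tfrac{8e}f\le\tfrac12\big(f\ln\tfrac1f+\tfrac f2\big)\le\tfrac12\mathbb H_2(f).$$
At a reliable split, Fano's inequality [16] gives $\mathbb H(O\mid Y)\le\mathbb H_2(f/8)$. Hence $\mathbb H(O)\le2I(O;Y)$, conditionally on the node. Sum over nodes, weighted by their probabilities. The chain rule gives $\mathbb H(\text{leaf})\le2I(\text{leaf};Y)\le2\ln m$. ∎

### B.2 PROOF OF LEMMA 2

Put $M=m^2$, $D=\lceil\log_2m\rceil+1$, $\beta_0=1/(500D)$ and $p_0=\rho\delta/(48m^2\sqrt n)$. Call a state *light* if $p_y<p_0$.

**A pair test at scale $r$.** Take two independent customers, with states $y,y'$. Put $\mu=(\theta_{Sy}-\theta_{Sy'})/r$. Differences of empirical means over $O(1+D/r^2)$ answers give independent vectors $z_1,\dots,z_D$ with mean $\mu$ and covariance at most $\beta_0I$. Define
$$F_0=1,\qquad F_j=U_j^\top(F_{j-1}\otimes z_j),$$
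where $U_j$ has at most $M$ orthonormal columns. Then $F_j$ is a contraction of rank at most $M$ applied to $z_1\otimes\dots\otimes z_j$. If $\|\mu\|\le1$, it follows that $\mathbb E\|F_{j-1}\otimes z_j\|^2\le4Mn$.

To learn $U_j$, project $F_{j-1}\otimes z_j$ onto a ball of radius $C_0$. Let $v_{yy'}$ be the conditional mean of the result. Two independent copies from the same pair of customers give an unbiased bounded estimate of
$$\sum_{y,y'}p_yp_{y'}\,v_{yy'}v_{yy'}^\top ,$$
a matrix of rank at most $M$. Estimate it within $\xi$ in operator norm, symmetrize, and let $U_j$ contain the top $M$ eigenvectors. Then
$$p_yp_{y'}\|(I-U_jU_j^\top)v_{yy'}\|^2\le2\xi .$$

Suppose neither state is light and $1/2\le\|\mu\|\le1$. Clipping changes the mean by at most $4Mn/C_0$, so
$$\|\mathbb EF_j\|\ge\|\mu\|\,\|\mathbb EF_{j-1}\|-4Mn/C_0-\sqrt{2\xi}/p_0 .$$
Since $2^D=O(m)$, polynomial values of $C_0$ and $1/\xi$ ensure $\|\mathbb EF_D\|\ge\|\mu\|^D/2$. The covariance of $F_D$ has operator norm at most
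$$(\|\mu\|^2+\beta_0)^D-\|\mu\|^{2D}\le\|\mu\|^{2D}/100 .$$
Chebyshev's inequality in the direction of the mean gives $\|F_D\|\ge2^{-D-2}$ with probability at least $0.84$.

If instead $y=y'$, then $\mathbb E\|F_D\|^2\le M\beta_0^D$. The same event then has probability at most $16M(4\beta_0)^D<0.16$.

**All scales.** Repeat the pair test logarithmically many times and take a majority vote. Do this for dyadic scales whose intervals $[r/2,r]$ cover $[\rho/3,\sqrt n]$. Accept a pair if the vote at every scale finds $\|F_D\|$ below the threshold. Except with any desired inverse-polynomial probability, pairs in the same state are accepted, and non-light pairs at distance at least $\rho/3$ are rejected.

**The denoiser.** Store polynomially many reference customers, say $N$, each with one extra answer vector. Compare a new customer with every reference, and average the extra vectors of the accepted references.

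With probability at least $1-\delta/4$, the new state has $p_y\ge\delta/(4m)$. For large $N$, the following then hold except with probability $\delta/2$:

- at least $Np_y/2$ references share this state and are accepted;
- at most $2Nmp_0$ references are light;
- every accepted non-light reference is within distance $\rho/3$.

The average of the accepted references' true vectors is thus within $\rho/3+4mp_0\sqrt n/p_y\le2\rho/3$ of $\theta_{Sy}$. The extra answers are independent given the states. Their average noise has mean squared norm at most $n/(Np_y)$, so it exceeds $\rho/3$ with probability at most $\delta/4$ for large $N$. ∎

### B.3 PROOF OF LEMMA 3

In both regimes, abandon a node if its estimated relative mass is below $1/(2m^3)$. Nodes that are kept have relative mass at least $1/(4m^3)$. Abandoned nodes have relative mass below $m^{-3}$. All splits will be reliable, so Lemma 1 and Markov's inequality bound the total relative mass abandoned in this way by $2/3$.

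It suffices to prove calmness up to a constant factor, and then rescale $s$ and $\eta$.

**Regime (F).** A *probe* performs test $i$ a total of $k$ times and thresholds the count. Let $\mathrm{dis}$ be the probability that two runs on the same customer disagree. Since $\min(x,1-x)\le2x(1-x)$, a probe with $\mathrm{dis}\le f/8$ is reliable.

*Claim.* If $\mathrm{Var}_w(\phi_{iY})\ge\sigma>0$, some probe on test $i$ has
$$\mathrm{dis}\le f/20,\qquad f\ln(1/f)=\Omega\big(k\sigma/\ln(8/\sigma)\big).$$

Let $z$ be a median of $\phi_{iY}$. By symmetry, assume $\mathbb E(\phi_{iY}-z)_+^2\ge\sigma/2$. For $t>0$ put $F(t)=w(\phi_{iY}\ge z+t)\le1/2$, and let $A=\max_t t^2F(t)$. Splitting the integral at $\sqrt{\sigma/2}$ gives
$$\sigma/2\le\int_0^2 2tF(t)\,dt\le\sigma/4+A\ln(8/\sigma).$$
Fix a maximizing $t$, and write $F=F(t)$. By maximality, the interval $[z+0.995t,z+t)$ has mass at most $0.0101F$.

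Take $k=\lceil(400/t)^2\ln(100/F)\rceil$, and threshold $\hat\phi$ at $z+0.9975t$. By (1), the outcome differs from $\mathbf 1\{\phi_{iY}\ge z+t\}$ with probability at most $0.0201F$. Hence $0.97F\le f\le1.03F$ and $\mathrm{dis}\le f/20$. Also $k=O(t^{-2}\ln(1/f))$, so $f\ln(1/f)/k=\Omega(A)$. This proves the claim.

Consequently, for a suitable $\omega=\Theta(s/\ln(8/s))$, any test with variance above $sc_i$ has a probe with $\mathrm{dis}\le f/20$ and $f\ln(1/f)\ge2\omega kc_i$.

At each node, try all probes of cost at most $1/\omega$. Split on one whose estimates satisfy
$$\mathrm{dis}\le f/12,\qquad f\ln(1/f)\ge1.5\,\omega kc_i ,$$
if there is one. These inequalities force the estimate of $f$ to be at least $\omega^2$. Accuracy equal to a small multiple of $\omega^2$ therefore ensures two things: the probes from the claim pass, and every passing probe is reliable with $\mathbb H_2(f)\ge\omega kc_i$.

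By Lemma 1, the expected cost of the tree is at most $2\ln m/\omega$. Also abandon nodes whose cost exceeds $24\ln m/\omega$. This loses relative mass at most $1/12$ and makes the tree polynomially small. The remaining leaves have total relative mass at least $1/4$. In each of them, $\mathrm{Var}_w(\phi_{iY})\le sc_i$ for all $i$.

Let $q_i$ estimate $\bar\theta_i=\mathbb E_w\theta_{iY}$. By convexity of $\mathrm{Hel}$,
$$\big(\arcsin\sqrt{\bar\theta_i}-\mathbb E_w\phi_{iY}\big)^2\le2\,\mathrm{Var}_w(\phi_{iY}).$$
Therefore $\mathbb E_wh_i\le9\,\mathrm{Var}_w(\phi_{iY})+12|q_i-\bar\theta_i|\le10sc_i$.

**Regime (B).** Put $\zeta=\eta^2/(8mn^2)$ and $\rho=\eta/(C\ln(1/\zeta))$ for a large constant $C$. Each node has a set $S$ of tests read so far, empty at the root. Let $Z$ be the denoised vector for $S$, with accuracy $\rho$.

By sampling values of $Z$, find $x$ such that $G(r)=\mathbb P[\|Z-x\|\le r\mid\text{node}]$ satisfies $G(2\rho)\ge1/(2m)$. Any value of $Z$ from the likeliest state has $G(2\rho)\ge1/m$. By estimation, the learner can then certify one of the following cases.

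*Case 1: $1-G(\eta/4)\ge\zeta$.* On $[2\rho,\eta/4]$, the odds $G/(1-G)$ lie between $\zeta$ and $1/\zeta$. So they grow by a factor at most $1.05$ on some interval $(r-\rho,r+\rho]$ of a grid with spacing $2\rho$. For that interval,
$$G(r+\rho)-G(r-\rho)\le\tfrac1{20}\min(G(r),1-G(r)).$$
The learner can find an interval satisfying this with $1/8$ in place of $1/20$. It splits on $\|Z-x\|>r$. This outcome agrees with $\|\theta_{SY}-x\|>r$ unless $\|Z-x\|$ lies in the interval. The split is thus reliable, and $f\ge\zeta$.

*Case 2: $1-G(\eta/4)\le2\zeta$.* All customers except an *exceptional* fraction $2\zeta$ have $\|\theta_{SY}-x\|\le\eta/2$. Hence $\sum_{i\in S}\mathrm{Var}_w(\theta_{iY})\le\eta^2$.

If some unread test has estimated variance at least $3s/4$, read it; its true variance is at least $s/2$. Otherwise declare the node calm, and take $q_i$ to be a nearest point of $\Theta_b$ to the estimated mean. This rounding at most doubles the distance to any $\theta_{iy}$. So for every $A$,
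$$\mathbb E_w\|\theta_{AY}-q_A\|^2\le5(\eta^2+s|A|).$$

It remains to count reads. Suppose a path segment contains $J$ reads and keeps at least half of its initial mass. Draw two independent customers from its first node. Sum $(\theta_{iY}-\theta_{iY'})^2$ over the reads that both customers reach. The expectation of this sum is at least $Js/4$.

Now consider the last read that both reach. All earlier reads belong to that node's set $S$. The sum is therefore at most $\eta^2+1$, unless one of the customers is exceptional at some read. That has probability at most $4n\zeta$, and the sum never exceeds $n$. Hence $Js/4\le3$.

Mass thus halves every $O(1/s)$ reads, and every path has $O(s^{-1}\ln m)$ reads. Each split multiplies mass by at most $1-\zeta$, so the tree is polynomially small. ∎

### B.4 PROOF OF THEOREM 4

Fix a center $q$, a state $y$ and a policy. Let $Q$ denote the law of the policy's run when answers have means $q$. At step $t$, let $i_t$ be the test and $x_t$ its answer. Write $P_t$ and $Q_t$ for the probabilities of $x_t$ under $y$ and $q$. Put
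$$\psi_t=1-\sqrt{P_t/Q_t}.$$
Conditionally on the past under $Q$,
$$0\le\mathbb E\psi_t\le h_{i_t}(y)/2,\qquad \mathbb E\psi_t^2\le h_{i_t}(y).$$

The likelihood ratio of the run is $\Lambda_y=\prod_t(1-\psi_t)^2$. If $V=\sum_t\psi_t^2\le1/4$, then $\sqrt{\Lambda_y}\ge\exp(-\sum_t\psi_t-V)$. Hence, in all cases,
$$(1-\Lambda_y)_+\le2\Big|\sum_t\psi_t\Big|+8V .$$
Put $\bar H=\mathbb E_Q\sum_th_{i_t}(y)$. Separating $\sum_t\psi_t$ into its martingale part and its drift gives $\mathbb E_Q|\sum_t\psi_t|\le\sqrt{\bar H}+\bar H/2$. So the total variation between the runs under $y$ and $q$ satisfies
$$\mathrm{TV}=\mathbb E_Q(1-\Lambda_y)_+\le\min\{1,\,2\sqrt{\bar H}+9\bar H\}\le11\sqrt{\bar H}.\tag{3}$$

Take $s=\varepsilon^2/(C\tau)$ in (F). In (B), take $\eta^2=s\tau=b\varepsilon^2/C$. For large $C$, calmness and (2) give $\mathbb E_w\sum_th_{i_t}(Y)\le(\varepsilon/44)^2$ on every path of every $\pi\in\Pi_\tau$.

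Imagine first sending a customer through Algorithm 1, and then running $\pi$ on fresh answers. Under $Q$ the run does not depend on $y$. So (3) and Jensen's inequality show that, within a calm leaf, the joint law of $Y$ and the run is within $\varepsilon/4$ of $w\otimes Q$. Under $w\otimes Q$, decision $d$ succeeds with probability $\mathbb E_wu(d,Y)$, which is the utility of the synthetic state.

The last pool has mass at most $\varepsilon/3$; assign it to any synthetic state. Estimating masses and utilities contributes at most $\varepsilon/4$ more. Each phase shrinks the pool by a factor $3/4$, so there are $O(L)$ phases. The size and cost bounds now follow from Lemma 3. ∎

## C PROOFS FOR SECTION 4

Put $g=\gamma/10$, $\alpha=g/10$ and $H_0=\alpha^2/\ln(m/\alpha)$.

### C.1 A SINGLE RUN WITNESSES A POLICY'S LOSS

**Lemma 9.** *Fix a center $q$, a finite measure $\nu$ on states, and $\pi\in\Pi_\tau$. There is a run of $\pi$ with positive $Q$-probability, with tests $i_t$, decision $d$ and weights $\kappa_t=1/Q_t$, such that $\sum_t\kappa_tc_{i_t}\le2\tau/\alpha$ and*
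$$\sum_{y\text{ near}}\nu(y)\ell(d,y)\le e^g\sum_y\nu(y)\ell_\pi(y).$$
*Here $y$ is* near *if $H_y:=\sum_t\kappa_th_{i_t}(y)<H_0$, and* far *otherwise.*

*Proof.* Use the notation of §B.4. The conditional mean of $\kappa_t$ under $Q$ is at most $2$. So the weight bound fails with probability at most $\alpha$.

Let $\lambda=\ln(m/\alpha)/\alpha$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It gives, conditionally on the past,
$$\mathbb E_Q\exp(\lambda\psi_t-\lambda^2\psi_t^2/2)\le\exp(\lambda^2h_{i_t}(y)).$$
Both $\psi_t^2$ and $h_{i_t}(y)$ are at most $\kappa_th_{i_t}(y)$. Apply Markov's inequality to the resulting supermartingale, and take a union bound over states. With probability at least $1-\alpha$, every $y$ satisfies
$$\sum_t\psi_t\le\tfrac32\lambda H_y+\alpha .$$
For near $y$, this is at most $2.5\alpha$, and $V\le H_0\le\alpha/2$. Hence $\Lambda_y\ge e^{-6\alpha}$.

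Finally, $\ell_\pi(y)\ge\mathbb E_Q[\Lambda_y\ell(d,y)]$. Average over the event, of probability at least $1-2\alpha$, on which both bounds hold. Some run in it has near loss at most $e^{6\alpha}/(1-2\alpha)\le e^g$ times $\sum_y\nu(y)\ell_\pi(y)$. ∎

### C.2 PROOF OF LEMMA 5

Given a screen $\mathcal C$, we will construct an extension $\mathcal C^d$ for every decision $d$, with the following property:
$$\text{for each }\pi\in\Pi_\tau\text{, some }d\text{ has}\quad R(\mathcal C^d,d)\le e^{2g}R^\pi(\mathcal C)+\varepsilon'.\tag{4}$$

**From (4) to the loss bound.** Start with the empty screen and any decision. Estimate $\bar R=R+\varepsilon'$ within a factor $e^g$. Replace $(\mathcal C,d)$ by $(\mathcal C^{d'},d')$ whenever this reduces the estimate by a factor $e^{3g}$.

Each replacement reduces the true $\bar R$ by a factor $e^g$. Since $\varepsilon'\le\bar R\le2$, there are $O(L/\gamma)$ replacements. When none is possible, (4) gives
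$$R(\mathcal C,d)\le e^{5g}\big(e^{2g}R^\pi(\mathcal C)+2\varepsilon'\big)\le(1+\gamma)R^\pi(\mathcal C)+4\varepsilon'.$$

To prove (4), fix $\pi$, and apply Lemma 9 with $\nu=\nu_{\mathcal C}$ and the leaf's center. We analyze the extension for the resulting decision $d$. Its retained near loss is at most $e^gR^\pi(\mathcal C)$, and can only fall as checks are added.

**Regime (F).** Put $W=2\tau/(\alpha H_0)=O(\tau L/\gamma^3)$, and let $L_1$ be a sufficiently large constant multiple of $L$. A check $(i,k)$ performs test $i$ a total of $k$ times. It raises an alarm if
$$|\hat\phi-\arcsin\sqrt{q_i}|\ge2\sqrt{L_1/k}.$$
Allow all powers of two $k$ with $kc_i\le36L_1W$. There are at most $J=O(L)$ choices per test. By (1), the alarm probability is at least $1/2$ if $kh_i(y)\ge9L_1$, and at most $2e^{-L_1}$ if $kh_i(y)\le L_1$.

Put $a_i=\sum_{t:i_t=i}\kappa_t/H_0$. Then $\sum_ia_ic_i\le W$, and every far $y$ has $\sum_ia_ih_i(y)\ge1$. Tests with $h_i(y)\le c_i/(2W)$ contribute at most $1/2$ to this sum. Every other test has an allowed $k$ with $9L_1\le kh_i(y)\le18L_1$. Therefore, for far $y$,
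$$\sum_{i,k}\frac{a_i}k\,\mathbb P_y[(i,k)\text{ alarms}]\ge\frac1{72L_1},\qquad \sum_{i,k}\frac{a_i}k\,kc_i\le WJ .$$
With $\Gamma=72L_1WJ$, some check thus removes at least a $1/\Gamma$ fraction of the retained far loss per unit cost.

Build $\mathcal C^d$ by repeatedly appending the check with the largest estimated reduction in $R(\cdot,d)$ per unit cost. The excess $E=R(\cdot,d)-e^gR^\pi(\mathcal C)$ is at most the retained far loss. Take $\xi\le\varepsilon'/(10\Gamma\varepsilon)$. While $E\ge\varepsilon'$, the chosen check removes at least $E/(2\Gamma)$ per unit cost. Stopping once the added cost reaches $2\Gamma\ln(1/\varepsilon')$ gives (4).

Every screen considered has cost at most some $B=\Theta(\tau L^5/\gamma^4)$. For a large enough constant in $L_1$, we have $e^{L_1}\ge8B$. Choose $s=L_1/(4B)$. In a calm leaf, Markov's inequality bounds the alarm probability of $(i,k)$ by $ksc_i/L_1+2e^{-L_1}$. The total alarm probability is therefore at most $1/2$.

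**Regime (B).** Put $a=b^2H_0/3$. A screen is a sequence of distinct tests. After each prefix $S$, it computes a denoised vector $Z$ with accuracy $\sqrt a/4$, and raises an alarm if $\|Z-q_S\|\ge\sqrt a/2$. Retained customers therefore have $\|\theta_{SY}-q_S\|^2\le9a/16$.

Build $\mathcal C^d$ by repeatedly appending the unused test with the largest estimated score
$$\sum_y\nu_{\text{current}}(y)\,\ell(d,y)\,(\theta_{iy}-q_i)^2 .$$
Two fresh answers and one success bit give an unbiased estimate of this score.

Let $A$ be the set of at most $\tau$ tests in the run from Lemma 9. Since $q\in\Theta_b^n$, we have $\kappa_t\le1/b$. By (2), every far state has $\|\theta_{Ay}-q_A\|^2\ge a$. For a retained far customer, at least $a/3$ of this lies on $A\setminus S$.

Suppose the current loss $r$ violates (4). Then the far loss is at least $(1-e^{-g})r\ge gr/2$. Some unused test has score at least $agr/(6\tau)$, and the chosen test has score at least half of that.

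On the other hand, a customer's squared deviations, summed over tests chosen while that customer is retained, total at most $9a/16+1\le2$. So from any moment with loss $r$, all later scores sum to at most $2r$. Within $O(\tau/(ag))$ steps, either $r$ halves or (4) holds. Appending $O(\tau L/(ag))$ tests, or all remaining tests if fewer, therefore gives (4).

Every screen considered has at most $B=\tau\cdot\mathrm{poly}(L/(\gamma b))$ tests. An alarm implies $\|\theta_{SY}-q_S\|^2\ge a/16$ for the screen's full test set $S$. Choose $\eta^2=sB=a/64$. Calmness and Markov's inequality bound the alarm probability by $1/2$. Lemma 2 bounds the repetitions. ∎

### C.3 PROOF OF THEOREM 6

Each phase retains at least $1/8$ of its pool. There are thus $O(L)$ phases and $O(m^3L)$ screened leaves.

The retained cells are disjoint, so their values $R^\pi$ sum to at most $\mathrm{Loss}(\pi)$. Sum Lemma 5 over these cells, with $\pi$ optimal. The terms $4\varepsilon'$ contribute at most $\varepsilon/3$. The last pool and, in (B), denoiser errors each contribute at most $\varepsilon/3$. This proves the loss bound.

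In (F), a tree costs $O(L^2/s)=O(\tau L^6/\gamma^4)$, and a screen costs no more. Multiplying by the number of phases gives $K$. A training session follows part of this procedure and then tries a probe twice or a candidate screen, so it has the same order of cost. Both the number of estimates and $1/\xi$ are $\mathrm{poly}(m,n,\tau,|\mathcal D|,L/\gamma)$, which gives the session count.

In (B), a session uses $\tau\cdot\mathrm{poly}(L/(\gamma b))$ distinct tests. Each is performed at most $2K_0+2$ times, where $K_0=\mathrm{poly}(L/(\gamma b))$. ∎

### C.4 PROOF OF THEOREM 8

(i) Let $Y$ be uniform on $\{0,1\}^j$. A uniformly random set $S$ of $j$ tests reveals its bits, and all other tests are fair coins. There are two decisions. The successful one equals the parity of $Y$, flipped according to a random bit $\sigma$ fixed for the instance. Then $\mathrm{OPT}_\tau=0$.

Until a session performs all of $S$, every answer and success bit is an independent fair coin. Couple the learner to an experiment consisting only of such coins. Within $N$ sessions, some session covers $S$ with probability at most $N(B/n)^j$.

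Otherwise, the output equals the output of the coin experiment, which does not depend on $\sigma$. The losses of any policy for the two values of $\sigma$ sum to $1$. Hence the loss is at least $1/2$ with probability at least $(1-N(B/n)^j)/2$, and the bound follows.

(ii) Take a set cover instance on $m-1$ elements. The state is "healthy" with probability $1/2$, and otherwise is a uniformly random element. Each set is a unit-cost test that returns $1$ exactly on its elements. The decision is "healthy" or "faulty". If $\tau$ is the minimum cover size, then $\mathrm{OPT}_\tau=0$.

Fix a policy's random bits, and run it on all-zero answers. If the tests it performs do not form a cover, some element is indistinguishable from "healthy". The loss is then at least $1/(2(m-1))$.

A policy with loss at most $1/(4m)$ therefore yields a cover of size at most $K\tau$ with probability at least $1/2$. Trying every $\tau$ gives a randomized $K$-approximation to set cover. For each fixed $c<1$, approximating set cover on $N$ elements within $c\ln N$ is NP-hard [6]. ∎
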